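\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{itheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xm}{\mathbb{X}}
\newcommand{\fb}{f_{\mathrm{base}}}
\newcommand{\yrep}{Y^{\mathrm{rep}}}
\newcommand{\imi}{I^{id}}
\newcommand{\fmi}{I^{fa}}
\newcommand{\imib}{I^{id}_{\mathrm{base}}}
\newcommand{\fmib}{I^{fa}_{\mathrm{base}}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Identifiability and Falsifiability:\\ The Sharp Threshold for Bayesian Model Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a Bayesian model can be expanded before its identifiability and falsifiability mutual informations must trade off. The main theorem of Cademartori (2023) asserts a trade-off once the expansion ratio $R$ reaches the contraction coefficient of the marginal likelihood. We show that this is false as stated: both quantities can improve with the coefficient arbitrarily close to $0$ and $R$ arbitrarily close to the trivial threshold $1$. Our main result is a quantitative trade-off for the same measures and the same ratio. It applies whenever $R\geq 1-\frac{1-r}{1+r}\,\imib/|\fmib|$, and so whenever $R\geq 2r/(1+r)$, where $r$ measures the dependence between the data and a replicate. This threshold cannot be lowered for any $r\in(0,1)$ or any base model satisfying mild regularity conditions. We bound $r$ explicitly for log-Sobolev priors, with no dependence on dimension, and work through three examples.
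\end{abstract}

\section{Introduction}\label{sec:intro}

Adding parameters to a model can make the original parameters harder to learn, and it can make the model harder to check. Cademartori \cite{Cad} measures these two effects by mutual informations and proposes that a large enough expansion cannot improve both. The proposed condition is stated only as sufficient, and the examples of \cite{Cad} show the trade-off occurring in cases that it misses. We address two questions.

\begin{enumerate}
\item[] \textbf{(Question 1) Exactly how much expansion forces the trade-off?} That is, can we find a threshold above which the trade-off always holds, and below which it can fail?
\item[] \textbf{(Question 2) Can the threshold be bounded before the model is fit?} That is, can it be controlled by simple properties of the prior and likelihood?
\end{enumerate}

The threshold of \cite{Cad} turns out not to be sufficient, and no function of it with values below the trivial threshold $1$ is sufficient either (Proposition \ref{prop:counter}). The reason is that a replicated dataset shares the new parameters with the observed data, as well as the old ones. Taking this into account, we answer Question 1 with a trade-off inequality (Theorem \ref{thm:main}) and a matching converse (Theorem \ref{thm:sharp}). Proposition \ref{prop:prior} answers Question 2 for a class of models that includes linear and logistic regression.

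\subsection{Model Expansion}

We use the framework of \cite{Cad}. The base model $\fb(y,\theta)$ is a joint density for data $Y$ and parameters $\Theta$.

\begin{definition}[Model Expansion]
A model $f(y,\theta,\lambda)$ expands $\fb$ if $f(y,\theta\mid\lambda_0)=\fb(y,\theta)$ for some value $\lambda_0$. Infinite components of $\lambda_0$ are interpreted through limits in distribution.
\end{definition}

Write $W=(\Theta,\Lambda)$ for the full parameter. In each model, $Y$ and its replicate $\yrep$ are i.i.d.\ given all of that model's parameters.

\subsection{Identifiability and Falsifiability}

The identifiability and falsifiability mutual informations (IMI and FMI) are
\begin{align*}
\imib&=I_{\mathrm{base}}(Y;\Theta), & \fmib&=-I_{\mathrm{base}}(\yrep;\Theta\mid Y),\\
\imi&=I(Y;\Theta), & \fmi&=-I(\yrep;W\mid Y).
\end{align*}
Larger values are better in both cases. We assume throughout that $\imib$ and $I(Y;W)$ are finite and that $\fmib\neq0$. The size of an expansion is measured by the expansion ratio
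\[
R=\frac{I(\yrep;\Lambda\mid Y,\Theta)}{|\fmib|}.
\]
By \emph{the trade-off} we mean the pair of implications
\begin{equation}\label{eq:trade}
\imi\geq\imib\implies\fmi\leq\fmib,\qquad \fmi\geq\fmib\implies\imi\leq\imib.
\end{equation}
Since $|\fmi|\geq R|\fmib|$ by the chain rule, \eqref{eq:trade} is trivial for $R>1$.

Theorem 1 of \cite{Cad} asserts \eqref{eq:trade} whenever $\eta_f<1$ and $R\geq\eta_f$. Here $\eta_f=\Gamma(\imi,\E\|\Theta\|^2)/\imi$, and $\Gamma$ is the $F_I$ curve \cite{CPW} of the marginal likelihood $f(y\mid\theta)$. That is, $\Gamma(t,\gamma)$ is the supremum of $I(U;Y)$ over Markov chains $U\to\Theta\to Y$ which use this likelihood and have $I(U;\Theta)\leq t$ and $\E\|\Theta\|^2\leq\gamma$.

\subsection{Related Work}

The closest work is \cite{Cad}, from which we take the problem and all of the definitions above. We refer to its revised version. (The first version compared Fisher information bounds on the two measures.) We know of no later correction or strengthening. Gustafson \cite{Gus} studies expansion and identification for mismeasured variables, the setting of our counterexample. Ebrahimi, Soofi and Soyer \cite{ESS} study the conditional information underlying the FMI.

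Our proofs draw on several established ideas.
\begin{enumerate}
\item Hypercontractivity was related to information contraction by Ahlswede and G\'acs \cite{AG}. Its duality with entropy inequalities is developed in \cite{CC,Nair}. The first half of our Lemma \ref{lem:rep} applies that duality argument to one family of test functions, the Bayes factors. Its consequence for the coefficient $\sigma_f$ defined below is an instance of the known duality.
\item The second half of Lemma \ref{lem:rep} integrates a $\chi^2$ inequality along a path of mixtures. This device is used to compare contraction coefficients in \cite{CRS,PW}. We use it to bound a divergence from below. The function $2r/(1+r)$ that results is the Spearman--Brown formula for the reliability of a doubled test.
\item Proposition \ref{prop:prior} combines a Harnack inequality of the type introduced by Wang \cite{Wang} with the infimum-convolution theorem of Bobkov, Gentil and Ledoux \cite{BGL}. Passing from Harnack inequalities to hypercontractivity is familiar for diffusions, and the normal case is Nelson's theorem \cite{Nel}.
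\item Our converse verifies hypercontractivity by splitting off the mean of a function, following Ricard and Xu \cite{RX}.
\end{enumerate}

\subsection{Outline of Paper}

Section \ref{sec:toy} gives the counterexample. Section \ref{sec:main} defines the new threshold, states the trade-off and its converse, and draws consequences for priors. Section \ref{sec:ex} contains examples, and Section \ref{sec:conc} discusses limitations. The longer proofs are in the appendices.

\subsection{Notation}

Logarithms are natural, $H$ is discrete entropy, $H_b$ is the binary entropy function, and $x_+=\max(x,0)$. We write $D$ for KL divergence and $D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$ for R\'enyi divergence. For a function $g$ of the data, $Tg(w)=\E[g(Y)\mid W=w]$. Norms $\|\cdot\|_p$ are taken under the prior predictive distribution for functions of $y$, and under the prior for functions of $w$. Thus $\E[g(Y)g(\yrep)]=\|Tg\|_2^2$.

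\section{A Toy Misclassification Example}\label{sec:toy}

Suppose that a rater reports the sign of $\Theta\sim\mathrm{normal}(0,1)$ with reliability $\Lambda\in[-1,1]$:
\begin{equation}\label{eq:toy}
\P(Y=y\mid\Theta,\Lambda)=\tfrac12(1+y\Lambda\sgn\Theta),\qquad y=\pm1.
\end{equation}
The base model fixes $\Lambda=\lambda_0$. The expansion gives $\Lambda$ an independent prior, with moments $m_1=\E\Lambda>0$ and $m_2=\E\Lambda^2$.

Two fair signs with correlation $x$ have mutual information
\[
\phi(x)=\log2-H_b\big(\tfrac{1-x}2\big)=x^2/2+O(x^4).
\]
Using $|\fmi|=I(Y;W)-I(Y;\yrep)$, we obtain
\[
\imib=\phi(\lambda_0),\quad |\fmib|=\phi(\lambda_0)-\phi(\lambda_0^2),\quad \imi=\phi(m_1),\quad |\fmi|=\E\phi(\Lambda)-\phi(m_2).
\]
The event $Y=\yrep$ is independent of $\Theta$ and has probability $(1+m_2)/2$. On this event $Y$ has correlation $2m_1/(1+m_2)$ with $\sgn\Theta$, and off it $Y$ is independent of $\Theta$. Hence
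\begin{equation}\label{eq:toyC}
I(\yrep;\Theta\mid Y)=\frac{1+m_2}{2}\,\phi\Big(\frac{2m_1}{1+m_2}\Big)-\phi(m_1).
\end{equation}
The numerator of $R$ is $|\fmi|$ minus this quantity.

Finally, the marginal likelihood returns $\sgn\theta$ with probability $m_1$, and a fair sign otherwise. Revealing which case occurred gives $I(U;Y)\leq m_1I(U;\Theta)$ for every chain $U\to\Theta\to Y$. Therefore $\eta_f\leq m_1$.

Now take $\lambda_0=\frac12$, and let $\Lambda$ equal $1,\frac12,-1$ with probabilities $0.74,0.08,0.18$. Then $m_1=0.6$, $m_2=0.94$, and
\[
R\approx0.834>0.6\geq\eta_f,\qquad \imi\approx0.193>0.131\approx\imib,\qquad \fmi\approx-0.090>-0.099\approx\fmib.
\]
The hypotheses of \cite[Theorem 1]{Cad} hold, and both measures improve. The failure can be as large as possible.

\begin{proposition}\label{prop:counter}
For every $\varepsilon>0$, there is an expansion of the form \eqref{eq:toy}, with a smooth positive prior density for $\Lambda$, such that $\eta_f<\varepsilon$, $R>1-\varepsilon$, $\imi>\imib$ and $\fmi>\fmib$.
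\end{proposition}

\begin{proof}
Let $\lambda_0=x\downarrow0$, so that $|\fmib|\sim x^2/2$. Put prior mass $w\in[0,\frac12]$ at $x$, and divide the rest between $\pm1$ so that $m_1=2x$. Then $\imi>\imib$, $\eta_f\leq2x$, and
\[
|\fmi|=H_b\big(w(1-x^2)/2\big)-wH_b\big((1-x)/2\big).
\]
This vanishes at $w=0$. It converges uniformly to $H_b(w/2)-w\log2$, which is positive on $(0,\frac12]$. So for small $x$ we can choose $w$ with $|\fmi|=(1-x)|\fmib|$, and this $w$ tends to $0$. Thus $m_2\to1$, the quantity \eqref{eq:toyC} is $o(x^2)$, and $R\to1$. For fixed $x$, all of the formulas above are continuous under weak convergence of the prior of $\Lambda$, so the prior may be smoothed.
\end{proof}

The proof in \cite{Cad} applies the inequality $I(\yrep;\Theta\mid Y)\geq(1-\eta_f)\imi$ to the expanded model. In our numerical example its left side is $0.007$ and its right side is at least $0.077$. The inequality is derived from the independence of $Y$ and $\yrep$ given $\Theta$ alone. That independence forces $\mathrm{Var}(Tg(W)\mid\Theta)=0$ for all bounded $g$, so it holds only for expansions with $R=0$.

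\section{The Sharp Trade-Off Between Identifiability and Falsifiability}\label{sec:main}

Our rater is nearly always consistent, though often wrong. A second report therefore adds little, although the marginal likelihood looks noisy. A valid threshold has to detect this. We keep the IMI, the FMI and $R$, and introduce two new quantities:
\begin{enumerate}
\item a \textbf{replication coefficient}, which measures how much a replicate repeats the observed data;
\item an \textbf{expansion threshold}, computed from this coefficient and the base model.
\end{enumerate}

\begin{itheorem}[Sharp Trade-off]
If the expansion ratio exceeds the \textup{\textbf{expansion threshold}}, then a weighted sum of identifiability and falsifiability falls, at least in proportion to the excess. Below the threshold, some expansion obeying the same bound on the \textup{\textbf{replication coefficient}} improves both.
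\end{itheorem}

\subsection{Information-Theoretic Background}

The chain rule gives
\begin{equation}\label{eq:chain}
|\fmi|=I(\yrep;\Theta\mid Y)+R|\fmib|,\qquad \imib-|\fmib|=I_{\mathrm{base}}(Y;\yrep)\geq0.
\end{equation}
The Donsker--Varadhan inequality states that, for $G\geq0$ with $\log G\in L^1(P)$,
\begin{equation}\label{eq:dv}
D(P\|Q)\geq\E_P\log G-\log\E_QG.
\end{equation}
We also use the commutative case of \cite[Theorem 1]{RX}. On any probability space, for $1<p\leq2$ and $g\in L^p$,
\begin{equation}\label{eq:rx}
(\E g)^2+(p-1)\|g-\E g\|_p^2\leq\|g\|_p^2.
\end{equation}

\subsection{Definitions of Quantities for Theorem \ref{thm:main}}

\subsubsection{Replication Coefficient}

Let $\ell_\theta(y)=f(y\mid\theta)/f(y)$ be the Bayes factor for the hypothesis $\Theta=\theta$. For $u>0$, set
\[
\Psi(u)=\int\log\E\big[\ell_\theta(Y)^u\,\ell_\theta(\yrep)^u\big]\,f(\theta)\,d\theta.
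\]
In the inner expectation $\theta$ is fixed, and $(Y,\yrep)$ has its prior predictive distribution. The integral is well defined in $(-\infty,\infty]$; see \eqref{eq:dvtheta}. By Cauchy--Schwarz, $\Psi(\frac12)\leq0$.

\begin{definition}[Replication and Hypercontraction Coefficients]
The replication coefficient and hypercontraction coefficient of $f$ are, respectively,
\begin{align*}
\rho_f&=\inf\big\{r\in[0,1]:\Psi\big(\tfrac1{1+r}\big)\leq0\big\},\\
\sigma_f&=\inf\big\{r\in[0,1]:\|Tg\|_2\leq\|g\|_{1+r}\text{ for all }g\geq0\big\}.
\end{align*}
\end{definition}

Both vanish if $Y$ and $\yrep$ are independent. The first gives the better threshold, while the second is often easier to bound.

\begin{lemma}\label{lem:coef}
We have $\rho_f\leq\sigma_f$. Moreover, $\rho_f<1$ if the posteriors $f(\theta\mid Y)$ and $f(\theta\mid\yrep)$ differ with positive probability and $\E D_\alpha(f(y\mid\Theta)\|f(y))<\infty$ for some $\alpha>1$.
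\end{lemma}

\begin{proof}
For the first claim, take $g=\ell_\theta^{1/(1+r)}$, which has $\|g\|_{1+r}=1$. For the second, note that $\ell_\theta(y)=f(\theta\mid y)/f(\theta)$ and
\[
\E\sqrt{\ell_\theta(Y)\ell_\theta(\yrep)}=1-\tfrac12\E\Big(\sqrt{\ell_\theta(Y)}-\sqrt{\ell_\theta(\yrep)}\Big)^2.
\]
So $\Psi(\frac12)<0$. Also $\Psi(\alpha/2)\leq(\alpha-1)\E D_\alpha<\infty$ by Cauchy--Schwarz, and $\Psi$ is convex by H\"older's inequality. Hence $\Psi(u)<0$ for $u$ slightly above $\frac12$.
\end{proof}

These conditions are mild. The first holds if the likelihood is everywhere positive and $\imi>0$. Indeed, the law of $(Y,\yrep)$ is then equivalent to a product, so equal posteriors would have to be constant.

The second holds if $Y\mid W\sim\mathrm{normal}(\mu(W),\mathbb I)$ with $\mu$ uniformly Lipschitz in $\theta$, if $\E\|\Theta\|^2<\infty$, and if either $\Lambda$ is independent of $\Theta$ or $\mu$ is free of $\lambda$. In that case data processing bounds $D_2(f(y\mid\theta)\|f(y\mid\theta'))$ by a multiple of $\|\theta-\theta'\|^2$, and $D_2$ is convex in its second argument.

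We can also use a coefficient that does not involve the prior.

\begin{definition}[Full Contraction Coefficient]
For a prior $P$ on $W$, let $P_Y$ be the law of $Y$ induced by $f(y\mid w)$. Then $\bar\eta_f$ is the supremum of $D(P_Y\|Q_Y)/D(P\|Q)$ over priors with $0<D(P\|Q)<\infty$.
\end{definition}

\subsubsection{Expansion Threshold}

\begin{definition}[Expansion Threshold]
For $r\in[0,1]$, define
\[
c(r)=\frac{1-r}{1+r},\qquad R_*(r)=1-c(r)\,\frac{\imib}{|\fmib|}.
\]
\end{definition}

By \eqref{eq:chain}, $R_*(r)\leq2r/(1+r)$. In particular, $R_*(r)<1$ whenever $r<1$.

\subsection{Main Result}

\begin{theorem}[Identifiability--Falsifiability Trade-off]\label{thm:main}
Let $f$ be an expansion of $\fb$, and let $\min\{\rho_f,\bar\eta_f\}\leq r\leq1$. Then
\begin{equation}\label{eq:main}
\big(\fmi-\fmib\big)+c(r)\big(\imi-\imib\big)\leq-\big(R-R_*(r)\big)\,|\fmib|.
\end{equation}
In particular, if $r<1$, the trade-off \eqref{eq:trade} holds whenever $R\geq R_*(r)$, and hence whenever $R\geq2r/(1+r)$.
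\end{theorem}

The proof rests on a lower bound for the information in a replicate which remains valid when $\Lambda$ is shared. We prove it in Appendix \ref{app:rep}.

\begin{lemma}[Replication Inequality]\label{lem:rep}
If $\min\{\rho_f,\bar\eta_f\}\leq r\leq 1$, then $I(\yrep;\Theta\mid Y)\geq c(r)\,I(Y;\Theta)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:rep} and \eqref{eq:chain} give
\begin{equation}\label{eq:half}
|\fmi|\geq R|\fmib|+c(r)\imi.
\end{equation}
So the left side of \eqref{eq:main} is at most $(1-R)|\fmib|-c(r)\imib$, which equals the right side. If $c(r)>0$ and $R\geq R_*(r)$, then either difference in \eqref{eq:main} being nonnegative forces the other to be nonpositive.
\end{proof}

To state the converse, we call
\[
\big(I(Y;\Theta),\ I(\yrep;W\mid Y),\ I(\yrep;\Lambda\mid Y,\Theta)\big)=\big(\imi,\ |\fmi|,\ R|\fmib|\big)
\]
the \emph{profile} of $f$. Up to closure, \eqref{eq:half} and nonnegativity are the only restrictions on the profile.

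\begin{theorem}[Optimality]\label{thm:sharp}
Fix $r\in(0,1)$ and positive numbers $A,B,X$ with $B>X+c(r)A$.
\begin{enumerate}
\item Let $\fb$ be any base model in which $\Theta$ and $Y$ have atomless marginals and $\E D_2(\fb(y\mid\Theta)\|\fb(y))<\infty$. Then $\fb$ has expansions with $\rho_f\leq r$ whose profiles converge to $(A,B,X)$.
\item Let $a>b>0$. There are base models and expansions, indexed by $N$, with $\sigma_f\leq r$ and $\imib/|\fmib|=a/b$, such that $|\fmib|/\log N\to b$ and the profiles divided by $\log N$ converge to $(A,B,X)$.
\end{enumerate}
In both cases $\Theta$ and $\Lambda$ are independent, and the marginal laws of $\Theta$ and $Y$ are those of the base model.

Consequently, in either setting, if $0<R_0<R_*(r)$, there are such expansions with $R$ arbitrarily close to $R_0$ for which $\imi>\imib$ and $\fmi>\fmib$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:sharp}. The idea is to let the data be a random list of candidates containing the true parameter. We choose the length so that two lists essentially determine the parameter, while each list is just long enough for hypercontractivity to hold.
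\end{proof}

\noindent\textit{Remarks.}
\begin{enumerate}
\item Part 1 applies to the base models of all three examples in \cite{Cad}, by the discussion after Lemma \ref{lem:coef}. Part 2 shows that the stronger hypothesis $\sigma_f\leq r$ gives no better threshold as a function of $r$ and $\imib/|\fmib|$. Letting $a/b\downarrow1$ shows that $2r/(1+r)$ is the best threshold depending on $r$ alone.
\item If $r\leq(\imib-|\fmib|)/(\imib+|\fmib|)$, then $R_*(r)\leq0$. The trade-off then holds however small the expansion is. This includes expansions of the prior alone, for which $R=0$.
\item The argument of \cite{Cad} can validly be applied to $W$ in place of $\Theta$. With $\tilde\eta=I(Y;\yrep)/I(Y;W)$, it gives $|\fmi|\geq(1-\tilde\eta)(\imi+R|\fmib|)$. The resulting threshold $\tilde\eta/(1-\tilde\eta)$ is no better than the trivial one once $\tilde\eta\geq\frac12$.
\end{enumerate}

\subsubsection{Implications for Priors}

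A prior density on Euclidean space satisfies the log-Sobolev inequality with constant $\kappa>0$ if
\[
\E[h^2\log h^2]-\E h^2\log\E h^2\leq\frac2\kappa\,\E\|\nabla h\|^2
\]
for all smooth $h$. By the Bakry--\'Emery criterion, this holds if the negative log density is $\kappa$-strongly convex.

\begin{proposition}\label{prop:prior}
Suppose the prior of $W$ satisfies the log-Sobolev inequality with constant $\kappa$, and that for some $L>0$,
\begin{equation}\label{eq:lip}
D_\alpha\big(f(y\mid w)\,\|\,f(y\mid w')\big)\leq\tfrac12\alpha L\|w-w'\|^2\quad\text{for all }\alpha>1\text{ and all }w,w'.
\end{equation}
Then $\sigma_f\leq L/(\kappa+L)$. Hence the trade-off holds whenever
\begin{equation}\label{eq:explicit}
R\geq1-\frac{\kappa}{\kappa+2L}\cdot\frac{\imib}{|\fmib|},
\end{equation}
and in particular whenever $R\geq2L/(\kappa+2L)$.

Condition \eqref{eq:lip} holds with $L=vM^2$ for any exponential family $f(y\mid w)=f_0(y)\exp\{\mu(w)^Ty-\psi(\mu(w))\}$ in which $\mu$ is $M$-Lipschitz and $\psi$ is everywhere finite with $\nabla^2\psi\preceq v\mathbb I$.
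\end{proposition}

\begin{proof}
See Appendix \ref{app:prior}.
\end{proof}

This qualifies the advice in \cite{Cad} to offset complexity with constraining priors. Under these assumptions, an expansion can improve both measures only if $R<1$ and
\[
\frac L\kappa>\frac12\left(\frac{\imib}{(1-R)|\fmib|}-1\right).
\]
When $(1-R)|\fmib|<\imib$, a prior that is too tight in every direction therefore cannot escape the trade-off. The hierarchical example of \cite{Cad}, which does escape it, follows this pattern. It shrinks the difference of two means while inflating the variance of their sum.

\section{Example Computations}\label{sec:ex}

\subsection{Example 1: Linear Regression}

\subsubsection{Models}
As in \cite[Section 4.1]{Cad}, take a regression with unit noise variance, $k$ orthonormal predictors, and independent $\mathrm{normal}(0,\tau^{-1})$ coefficients. The expansion adds one more orthonormal predictor. With $s=1/(1+\tau)$, we have $\imib=-\frac k2\log(1-s)$, $|\fmib|=\frac k2\log(1+s)$ and $R=1/k$.

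\subsubsection{Comparison with Theorem \ref{thm:main}}
The trade-off can be checked directly here, so the example serves to compare thresholds. The smallest threshold proposed in \cite{Cad} is $\eta_f^*=1-|\fmib|/\imib$. Appendix \ref{app:comp} shows that
\begin{equation}\label{eq:psi}
\frac{\Psi(u)}k=\Big(\frac12-u\Big)\log(1-s)-\frac12\log\big[(1+us)(1+z)\big]+\frac{uz}{1+z},\qquad z=s\big(u(1+s)-1\big).
\end{equation}
If $u_*$ is the root of $\Psi$ in $(\frac12,1]$, then $c(\rho_f)=2u_*-1$. At the value $\tau=\frac14$ used in \cite{Cad}, we find $u_*\approx0.620$. This gives $R_*(\rho_f)\approx0.34$, compared with $\eta_f^*\approx0.63$. As $\tau\to0$, $\eta_f^*$ tends to the trivial value $1$, while $R_*(\rho_f)\to2-\log_23\approx0.415$.

\subsection{Example 2: Logistic Regression}

\subsubsection{Models}
Expand a logistic regression by any number of predictors. Let $\Xm$ be the full design matrix, and give all coefficients independent $\mathrm{normal}(0,\tau^{-1})$ priors.

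\subsubsection{Comparison with Theorem \ref{thm:main}}
Proposition \ref{prop:prior} applies with $\kappa=\tau$, $v=\frac14$ and $M=\|\Xm\|_{\mathrm{op}}$. The trade-off therefore holds whenever
\[
R\geq\frac{\|\Xm\|_{\mathrm{op}}^2}{2\tau+\|\Xm\|_{\mathrm{op}}^2}.
\]
With orthonormal predictors and standard normal priors, $R\geq\frac13$ suffices in every dimension.

\subsection{Example 3: Unknown Reliability}

\subsubsection{Models}
We return to \eqref{eq:toy}, with any prior on $\Lambda$ for which $m_1>0$.

\subsubsection{Comparison with Theorem \ref{thm:main}}
Every function of the data has the form $g(y)=g_0+g_1y$. By \eqref{eq:rx},
\[
\|Tg\|_2^2=g_0^2+m_2g_1^2\leq\|g\|_{1+m_2}^2,
\]
so $\sigma_f\leq m_2$. Our threshold thus uses the second moment of the reliability, whereas $\eta_f$ sees only the first. For the numerical example of Section \ref{sec:toy}, $R_*(m_2)\approx0.96>R$, as Theorem \ref{thm:main} requires.

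This model also shows that $c(r)$ is the best constant in Lemma \ref{lem:rep} under the hypothesis $\bar\eta_f\leq r$. Restrict $\Lambda$ to $\{\pm\sqrt r\}$. The likelihood then factors through a binary symmetric channel with correlation $\sqrt r$, whose contraction coefficient is $r$ \cite{AG}. As $m_1\to0$, \eqref{eq:toyC} gives $I(\yrep;\Theta\mid Y)/\imi\to c(r)$.

\section{Conclusions}\label{sec:conc}

The tension between identifiability and falsifiability described in \cite{Cad} does arise before the trivial point $R=1$. Its onset depends on the joint behavior of the data and a replicate, which the marginal contraction coefficient does not control. Given a bound $r$ on the replication coefficient, the onset is exactly $R_*(r)$.

Our results have limits. The extremal expansions are artificial, so narrower model classes may admit lower thresholds. Under a bound on $\bar\eta_f$ alone, we have shown that the constant $c(r)$ is optimal, but not that the threshold is. Finally, the IMI and FMI average over data drawn from the model, so our conclusions do not address a particular dataset or a misspecified model.

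\appendix

\section{Proof of Lemma \ref{lem:rep}}\label{app:rep}

Fix $\theta$. Let $p_1,p_2$ be the densities of $Y$ and of $(Y,\yrep)$ given $\Theta=\theta$, and let $q_1,q_2$ be their unconditional densities. Put $\Delta_j(\theta)=D(p_j\|q_j)$. Then
\[
\E\Delta_1(\Theta)=\imi,\qquad \E\Delta_2(\Theta)=\imi+I(\yrep;\Theta\mid Y)\leq2I(Y;W)<\infty.
\]
Since $1+c(r)=2/(1+r)$ is decreasing in $r$, it suffices to prove
\begin{equation}\label{eq:goal}
\E\Delta_2(\Theta)\geq\frac2{1+r}\,\E\Delta_1(\Theta)
\end{equation}
for $r=\rho_f$ and for $r=\bar\eta_f$.

\paragraph{The case $r=\rho_f$.}
Apply \eqref{eq:dv} with $G(y,y')=\ell_\theta(y)^u\ell_\theta(y')^u$. Both marginals of $p_2$ equal $p_1$, so for almost every $\theta$,
\begin{equation}\label{eq:dvtheta}
\log\E\big[\ell_\theta(Y)^u\ell_\theta(\yrep)^u\big]\geq2u\Delta_1(\theta)-\Delta_2(\theta).
\end{equation}
The right side is integrable, so $\Psi(u)$ is well defined. If $\Psi(u)\leq0$, integration gives $\E\Delta_2\geq2u\E\Delta_1$. Let $u$ tend to $1/(1+\rho_f)$ through such values.

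\paragraph{The case $r=\bar\eta_f$.}
We first recall why, under any prior $Q$ on $W$,
\begin{equation}\label{eq:chi}
\E_Q(Tg)^2\leq r\,\E_{Q_Y}g^2\qquad\text{for bounded }g\text{ with }\E_{Q_Y}g=0.
\end{equation}
Let $h=Tg$, and apply the definition of $\bar\eta_f$ to $P=(1+\varepsilon h)Q$. Letting $\varepsilon\to0$ gives $\E(\E[h\mid Y])^2\leq r\E h^2$. Hence $\E h^2=\E[g\,\E[h\mid Y]]\leq(r\,\E g^2\,\E h^2)^{1/2}$, which is \eqref{eq:chi}.

For $0<t<1$, let $Q_t=(1-t)P_W+tP_{W\mid\Theta=\theta}$. Under this prior, one and two replicates have the densities $q_{j,t}=(1-t)q_j+tp_j$. Define
\[
J_j(t)=\int\frac{(p_j-q_j)^2}{q_{j,t}},
\]
with $0/0=0$. Taylor's formula for $x\log x$ gives
\[
p\log\frac pq-p+q=\int_0^1\frac{(1-t)(p-q)^2}{(1-t)q+tp}\,dt.
\]
By Tonelli's theorem,
\begin{equation}\label{eq:path}
\Delta_j(\theta)=\int_0^1(1-t)J_j(t)\,dt.
\end{equation}

The function $g=(p_1-q_1)/q_{1,t}$ is bounded. Under $q_{1,t}$ it has mean zero and variance $J_1(t)$. Set $G(y,y')=g(y)+g(y')$. Using \eqref{eq:chi} with $Q=Q_t$,
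\[
\int G\,(p_2-q_2)=2J_1(t),\qquad \int G^2q_{2,t}=2J_1(t)+2\E_{Q_t}(Tg)^2\leq2(1+r)J_1(t).
\]
Cauchy--Schwarz now gives $4J_1(t)^2\leq2(1+r)J_1(t)J_2(t)$, so $J_2(t)\geq\frac2{1+r}J_1(t)$. Substituting in \eqref{eq:path} and averaging over $\theta$ proves \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We first construct finite models with the required profile, and then attach them to a base model.

\subsection{List Models}

\begin{lemma}\label{lem:list}
Let $r\in(0,1)$ and $p=1+r$, and let $A,B,X>0$ satisfy $B>X+c(r)A$. There are models $\mathcal M_N$ on finite spaces, with $\Theta$ and $\Lambda$ independent, such that as $N\to\infty$:
\begin{enumerate}
\item[(a)] the profile of $\mathcal M_N$ is $(A,B,X)\log N+O(1)$;
\item[(b)] $\|Tg\|_2\leq\delta_N\|g\|_p$ for all $g$ of mean zero, where $\delta_N\to0$;
\item[(c)] $\max_\theta\P(\ell_\theta(Y)>0)=O(N^{-A})$.
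\end{enumerate}
Moreover, $\|Tg\|_2\leq\|g\|_p$ for all $g$ when $N$ is large.
\end{lemma}

\begin{proof}
\emph{One block.} Take real numbers $d,k\geq0$ and $n>0$ with
\begin{equation}\label{eq:adm}
2n<p(d+k).
\end{equation}
Let $\Theta$ and $\Lambda$ be independent and uniform on sets of sizes $\lceil N^d\rceil$ and $\lceil N^k\rceil$. Then $W$ is uniform on $V\asymp N^{d+k}$ points. Given $W$, let $Y$ be a uniformly random subset of size $m=\lceil N^{d+k-n}\rceil$ containing $W$. By \eqref{eq:adm}, $m\to\infty$.

\emph{Profile of a block.} Given $j\in\{1,2\}$ lists, $W$ is uniform on their intersection. Given $\Theta$ as well, it is uniform on the points of the intersection with first coordinate $\Theta$. In either case the set has size $1+Z$, where $Z$ counts the false candidates.

Given $W$, the variable $Z$ is a sum of $V-1$ indicators in the first case and $\lceil N^k\rceil-1$ in the second. Each has mean $(\frac{m-1}{V-1})^j\asymp N^{-jn}$. They are nonpositively correlated, since $\frac{m-2}{V-2}\leq\frac{m-1}{V-1}$. So $\mathrm{Var}\,Z\leq\mu:=\E Z$, and Chebyshev's inequality gives $\P(Z\leq\mu/2)\leq4/\mu$. Together with Jensen's inequality, this yields $\E\log(1+Z)=\log(1+\mu)+O(1)$. Therefore
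\begin{align*}
H(W\mid j\text{ lists})&=(d+k-jn)_+\log N+O(1),\\
H(W\mid\Theta,\,j\text{ lists})&=(k-jn)_+\log N+O(1).
\end{align*}
Taking differences, the profile is, up to $O(1)$, equal to $\log N$ times
\begin{equation}\label{eq:block}
\Big((n-k)_+,\quad(d+k-n)-(d+k-2n)_+,\quad(k-n)_+-(k-2n)_+\Big).
\end{equation}

\emph{Norm of a block.} Let $q=p/(p-1)>2$. Marginally, $Y$ is a uniform $m$-subset, and the adjoint of $T$ is $T^*h(Y)=m^{-1}\sum_{w\in Y}h(w)$. Let $h$ have mean zero.

We use two classical facts. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem 4]{Hoef}. For i.i.d.\ centered $\xi_i$, Rosenthal's inequality \cite{Ros} gives $\|\sum_{i=1}^m\xi_i\|_q\leq C_q(m^{1/2}\|\xi_1\|_2+m^{1/q}\|\xi_1\|_q)$. On $V$ equally likely points, $\|h\|_q\leq V^{1/2-1/q}\|h\|_2$. Hence
\[
\|T^*h\|_q\leq C_q\big(m^{-1/2}+m^{-1/p}V^{1/p-1/2}\big)\|h\|_2.
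\]
The second term in parentheses has order $N^{n/p-(d+k)/2}$, which tends to $0$ by \eqref{eq:adm}. By duality, $\|T-\E\|_{p\to2}\to0$, where $\E$ denotes the operator $g\mapsto\E g$.

\emph{Three blocks.} Choose $C$ with $c(r)A<C<\min\{A,B-X\}$, and put $x=B-X-C>0$. Let $\mathcal M_N$ be the independent product of the following blocks.
\[
\begin{array}{c|c}
(d,k,n)&\text{value of \eqref{eq:block}}\\\hline
(A+C,\,0,\,A)&(A,\,C,\,0)\\
(x,\,x,\,x)&(0,\,x,\,0)\\
(0,\,2X,\,X)&(0,\,X,\,X)
\end{array}
\]
For the first block, \eqref{eq:adm} is equivalent to $C>c(r)A$. For the others it holds because $p>1$. Profiles add over independent blocks, which gives (a).

For $p\leq2$, Minkowski's inequality gives $\|S_1\otimes S_2\|_{p\to2}\leq\|S_1\|_{p\to2}\|S_2\|_{p\to2}$ for any linear operators $S_1,S_2$. Expanding $T=\bigotimes_i(\E+(T_i-\E))$, we get
\[
\|T-\E\|_{p\to2}\leq\prod_{i=1}^3\big(1+\|T_i-\E\|_{p\to2}\big)-1=:\delta_N\to0.
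\]
This is (b). The event $\ell_\theta(Y)>0$ requires the first list to contain a specified point. That has probability $m/V=O(N^{-A})$, which gives (c).

Finally, $\|Tg\|_2^2\leq(\E g)^2+\delta_N^2\|g-\E g\|_p^2$ for every $g$. By \eqref{eq:rx}, this is at most $\|g\|_p^2$ once $\delta_N^2\leq r$.
\end{proof}

\subsection{Attaching a Finite Model to a Base Model}

Let $\fb$ have atomless marginals. Let $\mathcal M$ be a finite model for $(\tilde Y,\tilde\Theta,\tilde\Lambda)$ with $\tilde\Theta$ and $\tilde\Lambda$ independent. Choose measurable maps $\pi_1,\pi_2$ such that, under $\fb$, $\pi_1(\Theta)$ has the law of $\tilde\Theta$ and $\pi_2(Y)$ has the law of $\tilde Y$.

Define $f_\varepsilon$ as follows. Draw $\Theta\sim\fb(\theta)$, $\tilde\Lambda$ and $S\sim\mathrm{Bernoulli}(\varepsilon)$ independently, and set $\Lambda=(S,\tilde\Lambda)$.
\begin{itemize}
\item If $S=1$, draw $Y\sim\fb(y\mid\Theta)$.
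\item If $S=0$, draw $\tilde Y$ from $\mathcal M$ at the parameter $(\pi_1(\Theta),\tilde\Lambda)$. Then draw $Y$ from $\fb(y)$ conditioned on $\pi_2(Y)=\tilde Y$.
\end{itemize}
Any $\lambda_0$ with $S=1$ recovers $\fb$, so $f_\varepsilon$ is an expansion. If a Lebesgue density for $\Lambda$ is wanted, spread each of its values uniformly over its own interval. This changes none of our quantities.

Given either value of $S$, we have $Y\sim\fb(y)$. The Bayes factor of $f_\varepsilon$ is therefore
\begin{equation}\label{eq:mixbf}
\ell^\varepsilon_\theta(y)=(1-\varepsilon)\,\ell^{\mathcal M}_{\pi_1(\theta)}(\pi_2(y))+\varepsilon\,\ell^{\mathrm{base}}_\theta(y).
\end{equation}
Given $S=0$ the profile is that of $\mathcal M$, and given $S=1$ it is $(\imib,|\fmib|,0)$. By the chain rule, conditioning on $S$ changes any conditional mutual information by at most $H(S)$. Hence
\begin{equation}\label{eq:conv}
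\text{the profile of }f_\varepsilon\text{ converges to that of }\mathcal M\text{ as }\varepsilon\to0.
\end{equation}

\subsection{Proof of Part 1}

Choose $r'\in(0,r)$ with $B>X+c(r')A$, and take $\mathcal M_N$ from Lemma \ref{lem:list} for $r'$. Put $u=1/(1+r)$, $p'=1+r'$ and $\beta=up'<1$. For large $N$, the last claim of that lemma and H\"older's inequality give, in $\mathcal M_N$,
\[
\|T\ell_\theta^u\|_2^2\leq\big(\E\ell_\theta^\beta\big)^{2/p'}\leq\P(\ell_\theta>0)^{2(1-\beta)/p'}.
\]
By (c), there is a $\gamma>0$ with $\Psi_{\mathcal M_N}(u)\leq-\gamma\log N$ for all large $N$.

Next we rescale. Let $\zeta=1/\log N$, and form $\mathcal M_N'$ by appending an independent $\mathrm{Bernoulli}(\zeta)$ coordinate to $\Theta$. If this coordinate is $1$, the data are drawn from $\mathcal M_N$. Otherwise the data are a blank symbol. The data reveal the new coordinate, so the profile of $\mathcal M_N'$ is $(H_b(\zeta),0,0)$ plus $\zeta$ times that of $\mathcal M_N$. It converges to $(A,B,X)$.

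When the new coordinate is $1$, the inner expectation in $\Psi(u)$ is that of $\mathcal M_N$ multiplied by $\zeta^{1-2u}$. When it is $0$, the inner expectation is $(1-\zeta)^{1-2u}$. Thus, for large $N$,
\[
\Psi_{\mathcal M_N'}(u)=(2u-1)H_b(\zeta)+\zeta\,\Psi_{\mathcal M_N}(u)\leq H_b(\zeta)-\gamma<0.
\]

Fix such an $N$, and attach $\mathcal M_N'$ to $\fb$. Let $K\geq1$ bound the Bayes factors of $\mathcal M_N'$. By \eqref{eq:mixbf} and $u\leq 1$, we have $(\ell_\theta^\varepsilon)^u\leq G_\theta:=K+\ell_\theta^{\mathrm{base}}$. For either value of $S$, Cauchy--Schwarz gives
\[
\E[G_\theta(Y)G_\theta(\yrep)\mid S]\leq\|G_\theta\|_2^2\leq(K+1)^2\exp D_2\big(\fb(y\mid\theta)\,\|\,\fb(y)\big).
\]
By hypothesis, the logarithm of this bound is integrable in $\theta$. Apply dominated convergence to the inner expectation, separately for $S=0$ and $S=1$, and then the reverse Fatou lemma to the integral over $\theta$. This gives
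\[
\limsup_{\varepsilon\to0}\Psi_{f_\varepsilon}(u)\leq\Psi_{\mathcal M_N'}(u)<0.
\]
So $\rho_{f_\varepsilon}\leq r$ for small $\varepsilon$. With \eqref{eq:conv}, this proves Part 1.

\subsection{Proof of Part 2}

Put $\nu=1-b/a\in(0,1)$. In the base model, let $\Theta$ be uniform on $V_0=\lceil N^{a/\nu}\rceil$ points. Let $Y$ equal $\Theta$ with probability $\nu$, and a blank otherwise. Then $\imib=\nu\log V_0$ and $|\fmib|=\nu(1-\nu)\log V_0$, as required. Spread the values of $\Theta$ and $Y$ uniformly over disjoint intervals, with fresh randomness for each replicate, to make the marginals atomless. The Bayes factors of this model are bounded by $V_0$.

Attach $\mathcal M_N$ from Lemma \ref{lem:list}, and let $g\in L^p$ have mean zero. When $S=1$, we have $|Tg|\leq V_0\|g\|_1\leq V_0\|g\|_p$. When $S=0$, $Tg$ is the operator of $\mathcal M_N$ applied to $\E[g\mid\pi_2(Y)]$. The latter function has mean zero and $p$-norm at most $\|g\|_p$. Therefore
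\[
\|Tg\|_2^2\leq(\delta_N^2+\varepsilon V_0^2)\|g\|_p^2.
\]
For large $N$, choose $\varepsilon$ so small that $\delta_N^2+\varepsilon V_0^2\leq r$ and, by \eqref{eq:conv}, the profile is within $1$ of that of $\mathcal M_N$. Then \eqref{eq:rx} gives $\sigma_{f_\varepsilon}\leq r$, proving Part 2.

\subsection{Improving Both Measures}

In the setting of Part 1, write $a=\imib$ and $b=|\fmib|$. In both settings, the condition $R_0<R_*(r)$ reads $R_0b+c(r)a<b$. Set $X=R_0b$. We can then choose $A>a$ and $B<b$ with $B>X+c(r)A$. The expansions constructed above have $R\to R_0$, and eventually satisfy $\imi>\imib$ and $|\fmi|<|\fmib|$. \qed

\section{Proof of Proposition \ref{prop:prior}}\label{app:prior}

We use the following case of \cite[Theorem 2.1]{BGL}. Suppose an absolutely continuous probability measure satisfies the log-Sobolev inequality with constant $\kappa$. Then, for bounded measurable $h$ and $t>0$,
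\begin{equation}\label{eq:bgl}
\|e^{\mathcal Q_th}\|_{1+\kappa t}\leq\|e^h\|_1,\qquad\text{where}\quad \mathcal Q_th(w)=\inf_{w'}\Big\{h(w')+\frac{\|w-w'\|^2}{2t}\Big\}.
\end{equation}

Set $r=L/(\kappa+L)$ and $p=1+r$, and let $\alpha=p/r$ be the conjugate exponent of $p$. Let $g$ be bounded above and below by positive constants. H\"older's inequality gives
\[
Tg(w)\leq\big(T(g^p)(w')\big)^{1/p}\exp\Big\{\tfrac1pD_\alpha\big(f(y\mid w)\,\|\,f(y\mid w')\big)\Big\}.
\]
By \eqref{eq:lip}, it follows that $p\log Tg\leq\mathcal Q_th$ with $h=\log T(g^p)$ and $t=1/(\alpha L)$. Since $\kappa r/L=1-r$, we have $1+\kappa t=2/p$. So \eqref{eq:bgl} yields
\[
\|Tg\|_2^p=\|(Tg)^p\|_{2/p}\leq\E\,T(g^p)=\|g\|_p^p.
\]
Truncation extends this to all $g\geq0$, so $\sigma_f\leq r$. As $c(r)=\kappa/(\kappa+2L)$, the threshold \eqref{eq:explicit} follows from Lemma \ref{lem:coef} and Theorem \ref{thm:main}.

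For the exponential family, write $\mu=\mu(w)$ and $e=\mu(w)-\mu(w')$. Then
\[
(\alpha-1)D_\alpha=\big[\psi(\mu+(\alpha-1)e)-\psi(\mu)\big]+(\alpha-1)\big[\psi(\mu-e)-\psi(\mu)\big].
\]
In the Taylor expansions about $\mu$, the linear terms cancel. The remainders total at most $\frac v2[(\alpha-1)^2+(\alpha-1)]\|e\|^2$. Hence $D_\alpha\leq\frac12\alpha vM^2\|w-w'\|^2$. \qed

\section{Computations for Example 1}\label{app:comp}

By orthogonality, $\ell_\theta$ is a product of $k$ factors, one for the projection of the data on each base predictor. These projections, paired with their replicates, are independent across predictors. So it suffices to treat $k=1$.

After standardization, $\Theta$ and $Y$ are standard normal with correlation $\sqrt s$, and $\mathrm{Cor}(Y,\yrep)=s$. The Bayes factor is given by
\[
\log\ell_\theta(y)=-\frac12\log(1-s)-\frac{sy^2-2\sqrt s\,\theta y+s\theta^2}{2(1-s)}.
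\]
The variables $Z_\pm=(Y\pm\yrep)/\sqrt2$ are independent centered normals with variances $1\pm s$. In terms of them,
\[
\ell_\theta(Y)^u\ell_\theta(\yrep)^u=(1-s)^{-u}\exp\Big\{-\frac{u\,(sZ_+^2+sZ_-^2-2\sqrt{2s}\,\theta Z_++2s\theta^2)}{2(1-s)}\Big\}.
\]
With $z$ as in \eqref{eq:psi}, two Gaussian integrals give the expectation
\[
(1-s)^{-u}\,(1+us)^{-1/2}\Big(\frac{1-s}{1+z}\Big)^{1/2}\exp\Big\{\frac{uz\,\theta^2}{1+z}\Big\}.
\]
Taking logarithms and using $\E\Theta^2=1$ proves \eqref{eq:psi}.

The function $\Psi$ is convex, with $\Psi(\frac12)<0$ and, by Jensen's inequality, $\Psi(1)\geq0$. It therefore has a unique root $u_*\in(\frac12,1]$. As $s\to1$, the last two terms of \eqref{eq:psi} stay bounded for $u\in[\frac12,1]$. So $u_*\to\frac12$, and $z\to0$ at the root. The equation $\Psi(u_*)=0$ then gives $(2u_*-1)\imib\to\frac k2\log\frac32$. Since $|\fmib|\to\frac k2\log2$, we conclude that $R_*(\rho_f)\to2-\log_23$.

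\end{document}
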